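# Classifying Norms by Loss Probability Bounds for Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gotoh and Takeda select a portfolio by minimizing a ratio whose numerator contains the empirical value-at-risk (VaR) or conditional value-at-risk (CVaR) at level $\beta$, and whose denominator is an arbitrary norm. We determine, for every choice of norm, the worst-case out-of-sample loss probability of the exact optimizer. The $T$ observations are i.i.d. and bounded in the dual norm, the number of assets is unrestricted, and the normalized in-sample margin is at least a fixed $\gamma\in(0,1)$. Except possibly at one critical value of $\gamma$, the worst case has order $(1-\beta)+1/T$, or $(1-\beta)+(\ln T)/T$, or $1$, with constants depending on the norm and on $\gamma$. The critical value equals, within a factor of four, the size of the high-dimensional flat parts of the unit sphere. Among norms within a factor $\lambda\le\sqrt2$ of the 2-norm, its maximum is exactly $\sqrt{1-\lambda^{-2}}$. For the maximin model and norms near a $q$-norm, $q\ge2$, we also find the sharp dependence on small margins.

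**Keywords:** Portfolio optimization; Loss probability; CVaR; Generalization bound; Uniform convexity.

## 1 Introduction

**Portfolio Selection by Bound Minimization.** Let $\mathcal R$ be the random return vector of $n$ assets. The loss probability of a portfolio $\pi$ at threshold $\theta$ is
$$L(\pi):=\mathbb P\{-\mathcal R^\top\pi>\theta\}.$$
Gotoh and Takeda (2012) bound $L(\pi)$ by $1-\beta$ plus a remainder of order $\gamma^{-1}\sqrt{(\ln T)/T}$. The margin $\gamma$ is the gap between $\theta$ and the empirical VaR or CVaR, divided by $\|\pi\|_2$ and by the radius of the returns. They propose to maximize this margin. Since norms on $\mathbb R^n$ are equivalent, they allow any norm in the denominator.

We ask how far the remainder can be reduced at the portfolio actually selected, and how the answer depends on the norm. As $n$ often exceeds $T$, we require bounds that are uniform in $n$.

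**Limitation of Uniform Bounds.** For the 2-norm, the best margin bound that holds for all vectors simultaneously is known (Grønlund et al., 2020; Larsen and Schalburg, 2025). It necessarily contains the term $\ln(e\gamma^2T)/(\gamma^2T)$. For other norms, dimension-free uniform bounds exist when the space contains no large copies of $\ell_1$ (Gurvits, 2001; Mendelson and Schechtman, 2004). These bounds do not use optimality, and their order in $T$ is unchanged by passing to an equivalent norm.

**Recent Developments.** Hanneke and Kontorovich (2026) prove that the exact Euclidean hard-margin support vector machine has error $O((\gamma^{-2}+\ln(1/\delta))/T)$ with probability $1-\delta$. Thus optimality removes the logarithm for the 2-norm when $\beta>1-1/T$ and there are no side constraints. In binary classification, Hanneke (2016) shows that all consistent classifiers attain the rate $1/T$ exactly when the star number of the class is finite. To our knowledge, no such characterization was available for margin maximizers.

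**Flat Faces and the Logarithm.** Our characterization uses stars as well, but only those lying in an almost flat part of the unit sphere. The results are these.

▷ Each sequence of norms has a *critical margin* $\gamma^*$. For fixed $\gamma>\gamma^*$, the remainder for the CVaR model can be reduced to $O(1/T)$. The same holds for the VaR model, with a constant factor in front of $1-\beta$.

▷ For $\gamma<\gamma^*$, there are markets in which every optimizer has loss probability at least of order $(\ln T)/T$. This order is attained unless the dual norms contain large copies of $\ell_1$, in which case the worst case is constant.

▷ The logarithm is absent at all margins if and only if thin slices of the unit ball contain no large separated sets. Uniform convexity is sufficient but not necessary. Closeness to the 2-norm, within any fixed factor greater than one, is not sufficient.

▷ For $\beta>1-1/T$, distorting a $q$-norm, $q\ge2$, by a factor $\lambda\le2$ costs $(\lambda-1)\gamma^{-q}\ln(e+\gamma^qT)/T$ in the worst case, provided $(\lambda-1)\gamma^{-q}$ is large and $T\ge\gamma^{-q}$.

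Section 2 states the upper and lower bounds. Section 3 relates them to the shape of the unit ball, Section 4 gives examples, and Section 5 lists what remains open. The proofs are collected in Appendix A.

## 2 Loss Probability Bounds for an Arbitrary Norm

### 2.1 The Two Fractional Models

Fix a norm $\|\cdot\|$ on $\mathbb R^n$ for each $n$, and let $\|\cdot\|_*$ be its dual. A *market* consists of a dimension $n$, a nonempty polytope $\Pi\subset\{\pi:\mathbf 1^\top\pi=1\}$, numbers $\theta$ and $B>0$, and a return distribution for which
$$x:=(\mathcal R+\theta\mathbf 1)/B\qquad\text{satisfies}\qquad\|x\|_*\le1.$$
Then $L(\pi)=\mathbb P\{x^\top\pi<0\}$. Let $x_1,\dots,x_T$ be independent observations, let $\beta\in(0,1)$, and put
$$\nu:=1-\beta,\qquad k:=\lfloor\nu T\rfloor .$$

With $\alpha_\beta$ and $\phi_\beta$ denoting the empirical VaR and CVaR of the loss, the models of Gotoh and Takeda are
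$$\min_{\pi\in\Pi}\frac{\alpha_\beta(\pi)-\theta}{\|\pi\|},\qquad\qquad\min_{\pi\in\Pi}\frac{\phi_\beta(\pi)-\theta}{\|\pi\|}.\tag{1}$$
Each numerator equals $-B\psi(\pi)$ for a positively homogeneous function $\psi$. For VaR, $\psi(w)$ is the $(k+1)$-th smallest of the *scores* $x_t^\top w$. For CVaR, linear programming duality gives
$$\psi(w)=\min\Big\{\sum_t\mu_t\,x_t^\top w:\ \sum_t\mu_t=1,\ 0\le\mu_t\le\frac1{\nu T}\Big\}.\tag{2}$$
Both models therefore maximize the *margin* $\psi(\pi)/\|\pi\|$. When $\beta>1-1/T$, they coincide with the *maximin model*, for which $\psi(w)=\min_tx_t^\top w$.

A *$\gamma$-optimizer* is a globally optimal solution of (1) whose margin is at least $\gamma$. If one optimal solution is a $\gamma$-optimizer, then all are.

### 2.2 The Critical Margin

**Definition 1** A *$(\gamma,\eta)$-star of size $N$* consists of vectors $w_1,\dots,w_N$ in the unit ball and $y_0,\dots,y_N$ in the dual unit ball, in some dimension, such that for $1\le i,j\le N$,
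$$y_0^\top w_j\ge1-\eta,\qquad y_j^\top w_j\le0,\qquad y_i^\top w_j\ge\gamma\quad(i\ne j).$$
The *critical margin* $\gamma^*$ is the supremum of those $\gamma>0$ for which such stars exist for every $N$ and every $\eta>0$. If there is no such $\gamma$, then $\gamma^*:=0$.

Each $w_j$ fails in its own scenario and is safe in all the others. The first inequality says that averaging the $w_j$ hardly reduces the norm, so the denominator of (1) gives no reason to diversify among them.

Call vectors $y_i$ in the dual unit ball *$c$-independent* if $\|\sum_ia_iy_i\|_*\ge c\sum_i|a_i|$ for all real $a_i$. The sequence of norms is *degenerate* if, for every $N$ and $c<1$, some dimension contains $N$ vectors that are $c$-independent. By duality, $c$-independence gives
$$\text{for all }b_i\in[-1,1],\text{ a vector }w\text{ with }\|w\|\le1\text{ and }y_i^\top w=c\,b_i\text{ for all }i.\tag{3}$$
Hence a degenerate sequence has $\gamma^*=1$.

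### 2.3 Upper and Lower Bounds

In this subsection, the positive constants $C$ and $c$ depend only on $\gamma$ and on the sequence of norms.

**Theorem 1** Let $\gamma,\delta\in(0,1)$, and consider either of the following cases:

1. $\gamma>\gamma^*$, and $\Lambda:=\ln(e/\delta)$;
2. the norms are nondegenerate, and $\Lambda:=\ln(eT/\delta)$.

For every market, $T$ and $\beta$, with probability at least $1-\delta$, every $\gamma$-optimizer $\pi$ satisfies
$$L(\pi)\le(1-\beta)+\frac{C\Lambda}T\quad\text{(CVaR model)},\qquad L(\pi)\le C\Big(1-\beta+\frac\Lambda T\Big)\quad\text{(VaR model)}.$$

Case 2 uses known counting methods and makes no use of optimality. It is included to complete the classification.

**Theorem 2** Let $\gamma\in(0,1)$. For every $T$ and $\beta$, and for either model, there is a market in which, with probability at least $1/4$, every optimal solution $\pi$ has margin at least $\gamma$ and satisfies

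1. $L(\pi)\ge c\,(1-\beta+1/T)$, for any sequence of norms;
2. $L(\pi)\ge c\,(1-\beta+\ln(eT)/T)$, if $\gamma<\gamma^*$;
3. $L(\pi)\ge c$, if the norms are degenerate.

**Remark 1** These lower bounds do not rely on tie-breaking. Nor do they rely on restrictive side constraints, since they hold for every $\Pi$ containing a specified finite set of portfolios. In cases 2 and 3, the number of assets grows with $T$.

Let $W(\gamma,\beta,T)$ be the infimum of those $p\ge0$ such that, in every market, with probability at least $4/5$ all $\gamma$-optimizers have $L(\pi)\le p$. The two theorems determine $W$ up to constants.

**Corollary 1** For either model and fixed $\gamma\in(0,1)$, uniformly in $\beta$ and $T$,
$$W(\gamma,\beta,T)\asymp\begin{cases}1-\beta+1/T&\text{if }\gamma>\gamma^*,\\[2pt]1-\beta+\ln(eT)/T&\text{if }\gamma<\gamma^*\text{ and the norms are nondegenerate},\\[2pt]1&\text{if the norms are degenerate.}\end{cases}$$

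With the best choice of $\beta$, a small target probability $p$ thus requires $T\asymp1/p$ in the first case and $T\asymp(1/p)\ln(1/p)$ in the second. In the third case it cannot be guaranteed. No other rate occurs when $\gamma\ne\gamma^*$.

## 3 Geometry of the Critical Margin

### 3.1 Flat Slices of the Unit Ball

An *$\eta$-slice* is a set $\{w:\|w\|\le1,\ y^\top w\ge1-\eta\}$ with $\|y\|_*\le1$. Define the *flatness* $\varepsilon^*$ as the supremum of those $\varepsilon\ge0$ such that, for every $N$ and $\eta>0$, some $\eta$-slice in some dimension contains $N$ points at mutual distances at least $\varepsilon$.

**Proposition 1** For every sequence of norms, $\varepsilon^*/4\le\gamma^*\le\varepsilon^*$.

**Corollary 2** The first rate in Corollary 1 holds for all $\gamma\in(0,1)$ if and only if $\varepsilon^*=0$.

### 3.2 Norms Close to a $q$-Norm

Near the 2-norm, the largest possible critical margin can be computed exactly.

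**Proposition 2** Let $1\le\lambda\le\sqrt2$. Among all sequences of norms with $\|w\|_2\le\|w\|\le\lambda\|w\|_2$, the maximum of $\gamma^*$ is $\sqrt{1-\lambda^{-2}}$.

For instance, a one percent change in the 2-norm can introduce the logarithm at every margin up to $0.14$. It cannot do so at margins above $0.141$.

For the maximin model we can also track the dependence on $\gamma$ and $\lambda$. In the next theorem, $C$ and $c$ depend only on $q$.

**Theorem 3** Let $\beta>1-1/T$, $1<q<\infty$, $1\le\lambda\le2$ and $\gamma,\delta\in(0,1)$. Put
$$D:=\gamma^{-\max\{2,q\}},\qquad\Gamma:=D+(\lambda-1)D\ln(e+T/D).$$

1. Suppose $\|w\|_q\le\|w\|\le\lambda\|w\|_q$. In every market, with probability at least $1-\delta$, every $\gamma$-optimizer satisfies $L(\pi)\le C(\Gamma+\ln(1/\delta))/T$.
2. Suppose $q\ge2$ and $\|w\|=\max\{\|w\|_q,\lambda\|w\|_\infty\}$. Assume $T\ge D\ge C$, and either $\lambda=1$ or $(\lambda-1)D\ge C$. There is a market, with $\Pi$ the long-only simplex, in which with probability at least $1/2$ every optimal solution has margin at least $\gamma$ and $L(\pi)\ge c\,\Gamma/T$.

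For $q=2$ and $\lambda=1$, part 1 recovers the rate of Hanneke and Kontorovich (2026). Its proof extends their entropy argument.

## 4 Examples

**The $q$-Norms.** Two points of an $\eta$-slice have a midpoint of norm at least $1-\eta$. Hence $\varepsilon^*=0$ for uniformly convex norms with a modulus independent of $n$. This covers $1<q<\infty$, for both models and every $\beta$. The 1-norm and the $\infty$-norm are degenerate.

**A Cone and a Cylinder.** Write $w=(w_1,w')$ and consider the mutually dual norms
$$|w_1|+\|w'\|_2\qquad\text{and}\qquad\max\{|w_1|,\|w'\|_2\}.$$
Both are within a factor $\sqrt2$ of the 2-norm, hence nondegenerate, and neither is strictly convex.

For the first norm, a point of the $\eta$-slice defined by $y=(y_1,y')$ satisfies $y'^\top w'\ge\|w'\|_2-\eta$. So $w'$ is within $\sqrt{2\eta}$ of $\|w'\|_2\,y'$. The slice is therefore close to a bounded planar set, and $\varepsilon^*=0$.

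For the second norm, the vectors $w_j=e_1+e_{j+1}$, $y_0=e_1$ and $y_j=(e_1-e_{j+1})/2$ show that $\gamma^*\ge1/2$. Here and below, $e_j$ denotes a coordinate vector. At margins below $1/2$, the two norms thus have different rates.

**Changing to an Equivalent Norm.** Suppose the norms are restrictions of one norm on finitely supported sequences, with completion $X$. If $X$ is superreflexive, it has an equivalent uniformly convex norm (Enflo, 1972).

Otherwise, for every $N$ and $\vartheta\in(0,1)$, the unit balls of $X$ and $X^*$ contain $w_1,\dots,w_N$ and $g_1,\dots,g_N$ with $g_i(w_j)=\vartheta$ for $i\le j$ and $g_i(w_j)=0$ for $i>j$ (James, 1972). These points are $\vartheta$-separated and lie in a $(1-\vartheta)$-slice. Approximating them by finitely supported vectors gives $\varepsilon^*\ge1$, and the same applies to every equivalent norm.

Thus some equivalent norm removes the logarithm at all margins if and only if $X$ is superreflexive.

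## 5 Concluding Remarks

Equivalent norms give uniform bounds of the same order in $T$, but their optimizers can have different rates. The difference is governed by high-dimensional flat parts of the unit sphere.

We have not determined the rate at $\gamma=\gamma^*$, or the best coefficient of $1-\beta$ for the VaR model. The sharp dependence on $\gamma$ is established only under the assumptions of Theorem 3. All results concern the worst case over markets with independent observations and a positive optimal margin.

## A Proofs of the Results

### A.1 Three Counting Lemmas

Fix the model, $\Pi$, $\gamma$ and an integer $h\ge1$. Let $x_1,\dots,x_{T+h}$ lie in the dual unit ball. For an index set $J$ of size $h$, let $\psi_J$ be $\psi$ computed from the $T$ vectors outside $J$. Call $J$ *bad* if some $\gamma$-optimizer for $\psi_J$ has negative score at every $i\in J$. Let $\mathcal J$ be the family of bad sets.

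For each bad $J$, choose one such optimizer and scale it to a vector $u_J$ with $\psi_J(u_J)=1$. Then $1\le\|u_J\|\le1/\gamma$, and optimality gives
$$\|u\|\ge\psi_J(u)\,\|u_J\|\quad\text{for every }u\text{ in the cone generated by }\Pi.\tag{4}$$
The set $V_J:=\{i:x_i^\top u_J<1\}$ contains $J$ and has at most $k+h$ elements. For VaR this is the definition of $\psi_J$. For CVaR it holds because equal weights on any $k+1$ observations are feasible in (2).

Let $Y$ be the supremum of $L$ over the $\gamma$-optimizers for a random sample, with $Y=0$ if there are none. We use completed probability spaces, so that this supremum is measurable. The first lemma is the held-out sample argument of Høgsgaard (2026) and Hanneke and Kontorovich (2026).

**Lemma 1** Let $m\ge h$ be an integer. If always $|\mathcal J|\le K\binom mh$, then $Y\le(m/T)(K/\delta)^{1/h}$ with probability at least $1-\delta$.

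*Proof.* Draw $T+h$ independent observations. Given the first $T$, the last $h$ form a bad set with probability at least $Y^h$. By exchangeability,
$$\mathbb EY^h\le\mathbb E|\mathcal J|\Big/\binom{T+h}h\le K(m/T)^h.$$
Apply Markov's inequality. $\square$

The second lemma combines the blocking argument of James (1964), the sampling argument of Clarkson and Shor (1989), and the lemma of Sauer (1972). The last states that a set system of VC dimension $d$ on $M$ points has at most $\sum_{j\le d}\binom Mj$ members.

**Lemma 2** For nondegenerate norms and $\gamma>0$, there is an integer $d$ with the following property. Let $(x_i)_{i\in E}$ lie in the dual unit ball, and let $m\ge h$. Consider the $h$-sets $J\subset E$ for which some $w$ in the unit ball has negative scores on $J$ and has at most $m$ scores below $\gamma$ on $E$. Their number is at most
$$(m+1)(|E|+1)^d\binom mh.$$

*Proof.* Call a set of vectors *shattered* if, for every subset, some $w$ in the unit ball has negative scores on the subset and scores at least $\gamma$ on the rest. Subtracting the vectors $w$ for two complementary subsets shows that a shattered set is $(\gamma/2)$-independent.

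Split $N^2$ vectors that are $c$-independent into $N$ groups of size $N$. Either some group is $\sqrt c$-independent, or each group has a combination of norm below $\sqrt c$ whose coefficients have 1-norm one. In the latter case, these combinations divided by $\sqrt c$ are $\sqrt c$-independent. By iteration, arbitrarily large shattered sets would imply degeneracy. Let $d$ bound their size.

For each counted $J$, fix its $w$ and let $V$ be the set of indices with score below $\gamma$. Form $A\subset E$ by keeping each index independently with probability $h/m$. Then
$$\mathbb P\{A\cap V=J\}\ge(h/m)^h(1-h/m)^{m-h}\ge\Big[(m+1)\binom mh\Big]^{-1},$$
since $h$ is a mode of the binomial distribution with parameters $m$ and $h/m$. For fixed $A$, the sets $J$ with $A\cap V=J$ form a system of VC dimension at most $d$. There are at most $(|E|+1)^d$ of them. Taking expectations proves the lemma. $\square$

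The third lemma uses optimality. For a nonempty family $\mathcal F\subset\mathcal J$, let $\bar u$ be the average of $u_J$ over $\mathcal F$.

**Lemma 3** Suppose there is no $(\gamma,\eta)$-star of size $N$, where $0<\eta<1$, and put $\tau:=\min\{\gamma\eta/8,\,1/(5N^2)\}$. Assume that
$$\psi_J(\bar u)\ge1-2\tau/\gamma\quad\text{for all }J\in\mathcal F.\tag{5}$$
Then at least half of the members of $\mathcal F$ are contained in
$$E(\mathcal F):=\{i:\ i\in V_J\text{ for at least }\tau|\mathcal F|\text{ members }J\in\mathcal F\}.$$

*Proof.* Let $\rho:=\max_{\mathcal F}\|u_J\|$. By (4) and (5), some $y_0$ in the dual unit ball has $y_0^\top\bar u\ge(1-2\tau/\gamma)\rho$. Apply Markov's inequality to $\rho-y_0^\top u_J\ge0$. At most a fraction $2\tau/(\gamma\eta)\le1/4$ of the members then have $y_0^\top u_J<(1-\eta)\rho$.

Suppose the conclusion fails. Then at least a quarter of the members both satisfy $y_0^\top u_J\ge(1-\eta)\rho$ and contain an index $i(J)\notin E(\mathcal F)$. Draw $J_1,\dots,J_N$ independently and uniformly from these members. For $a\ne b$,
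$$\mathbb P\{i(J_a)\in V_{J_b}\}\le4\tau.$$
Since $4\tau N^2<1$, some draw avoids all these events. As $1/\rho\ge\gamma$, the vectors $w_a:=u_{J_a}/\rho$, $y_a:=x_{i(J_a)}$ and $y_0$ form a $(\gamma,\eta)$-star of size $N$. This is a contradiction. $\square$

### A.2 Proof of Theorem 1

We begin with an estimate for the CVaR model. Let $f_i$ be the fraction of members of $\mathcal F$ that contain $i$. Then, for $J\in\mathcal F$,
$$\psi_J(\bar u)\ge1-\frac2\gamma\max_\mu\sum_{i\notin J}\mu_if_i,\tag{6}$$
where $\mu$ ranges over the weights feasible for $\psi_J$. To see this, take $J'\in\mathcal F$ and move the weights on $J'\setminus J$ to $J\setminus J'$ by a bijection. The result is feasible for $\psi_{J'}$. All scores of $u_{J'}$ lie in $[-1/\gamma,1/\gamma]$, so
$$\sum_i\mu_ix_i^\top u_{J'}\ge1-\frac2\gamma\sum_{i\in J'\setminus J}\mu_i.$$
Averaging over $J'$ gives (6).

**Step 1: $Y\le C(\nu+\Lambda/T)$ for both models.** Put $h:=k+\lceil\Lambda\rceil$ and $m:=k+h\le2h$. We may assume $h\le T$, since the claim is otherwise trivial.

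In case 2, Lemma 2 gives $|\mathcal J|\le(3T)^{d+1}\binom mh$, and Lemma 1 proves the claim.

In case 1, choose $N,\eta,\tau$ as in Lemma 3, and assume $\mathcal J\ne\emptyset$. We extract a spread subfamily, as is done in proofs of the sunflower lemma (e.g., Alweiss et al., 2021). Choose index sets $S,S'$ with $|S|+|S'|$ maximal such that
$$\mathcal F:=\{J\in\mathcal J:S\subset J,\ S'\subset V_J\}\qquad\text{satisfies}\qquad|\mathcal F|\ge\tau^{|S|+|S'|}|\mathcal J|.$$
The empty sets qualify, and $|S|,|S'|\le m$. By maximality, $f_i<\tau$ for $i\notin S$, and $E(\mathcal F)=S'$.

This family satisfies (5). For CVaR, use (6) and $S\subset J$. For VaR, each $i\notin V_J$ lies outside $S'$, so
$$x_i^\top\bar u\ge(1-\tau)-\tau/\gamma\ge1-2\tau/\gamma,$$
and $V_J\setminus J$ has at most $k$ elements.

Lemma 3 now gives $|\mathcal F|\le2\binom mh$. Hence $|\mathcal J|\le2\tau^{-4h}\binom mh$, and Lemma 1 proves the claim.

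**Step 2: coefficient one for CVaR.** Let $C_1$ be a large constant. If $\nu T\le C_1\Lambda$, Step 1 suffices. Otherwise we show that $Y\le\nu$ with probability at least $1-\delta$.

Keep $\tau$ as above in case 1, and put $\tau:=\gamma/8$ in case 2. Take $h:=\lfloor\tau\nu T\rfloor$.

Suppose $\|w\|=1$, $\psi(w)\ge\gamma$, and exactly $j$ observations have score below $\gamma/2$. Then $j\le\nu T$. Giving each of them weight $1/(\nu T)$ in (2) yields
$$\gamma\le1-\frac j{\nu T}\Big(1-\frac\gamma2\Big),\qquad\text{so}\qquad j\le\Big(1-\frac\gamma2\Big)\nu T.$$
Lemma 2 therefore counts bad sets at margin $\gamma/2$, with
$$m:=\lfloor(1-\gamma/2)\nu T\rfloor+h\le(1-\gamma/4)\nu T.$$

In case 2, apply it to all $T+h$ indices. In case 1, the norms are nondegenerate because $\gamma^*<1$. The whole family $\mathcal J$ satisfies (5), by (6) and $\sum_i\mu_if_i\le h/(\nu T)\le\tau$. So at least half of the bad sets lie in $E(\mathcal J)$, which has at most $(k+h)/\tau\le2\nu T/\tau$ elements. Apply Lemma 2 to that set.

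In both cases, $|\mathcal J|\le K\binom mh$ with $\ln(K/\delta)\le C(\Lambda+\ln(\nu T))$. For large $C_1$ this is at most $\gamma h/4$. Lemma 1 gives $Y\le(1-\gamma/4)e^{\gamma/4}\nu\le\nu$. $\square$

### A.3 Proof of Theorem 2

We specify the distribution of $x$, and take $\mathcal R=Bx-\theta\mathbf 1$. We also use a standard fact: among equally likely atoms, the number $U$ that are never observed has $\operatorname{Var}U\le\mathbb EU$, because the corresponding indicators are negatively correlated.

**Case 1.** Take $n=1$ and $\Pi=\{1\}$. Let $x/\|1\|$ equal $-1$ with probability $p$, and $+1$ otherwise. Then $L=p$.

If $p=1/(2T)$, no negative value is observed with probability at least $1/2$. If $p=(1-\gamma)\nu/4$, at most $(1-\gamma)\nu T/2$ negative values are observed with probability at least $1/2$. In either event, the margin is at least $\gamma$ for both models. Choose the larger $p$.

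This also proves cases 2 and 3 when $\nu>1/2$ or $T$ is bounded. Below we assume that $\nu\le1/2$ and that $T$ is large.

**Case 2.** Fix $\gamma<\gamma_0<\gamma_1<\gamma^*$ and $s>0$ with $(\gamma_0+s)/\gamma_1+s<1$. Put $N:=\lceil\sqrt T\rceil$. We let $t>0$ tend to zero. Constants in $O(\cdot)$ may depend on $T$ and on these fixed numbers, but not on $t$ or the dimension.

*Preparing the star.* Take a very large $(\gamma_1,t^2)$-star. After negating all its vectors if necessary, at least half of the $w_j$ satisfy $\mathbf 1^\top w_j\ge0$. Keep these. Divide $[\gamma_1,1]$ into intervals of length at most $t^2$, and colour each pair $j<i$ by the intervals containing $y_i^\top w_j$ and $y_j^\top w_i$. Ramsey's theorem gives $N$ indices and $b,b'\in[\gamma_1,1]$ with
$$y_i^\top w_j=b+O(t^2)\quad(j<i),\qquad y_i^\top w_j=b'+O(t^2)\quad(j>i).$$
Reversing the order if necessary, assume $b\le b'$. Move each $w_j$ by at most $t^2$ within the unit ball so that $\mathbf 1^\top w_j>0$. Let $\Pi$ contain all the portfolios $w_j/\mathbf 1^\top w_j$.

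Define $z_i:=(\gamma_0+s)(y_0-y_i/b)$. Then $\|z_i\|_*\le2$, and
$$z_i^\top w_j=O(t^2)\ \ (j<i),\qquad z_i^\top w_j\le O(t^2)\ \ (j>i),\qquad z_i^\top w_i\ge\gamma_0+s-O(t^2).\tag{7}$$

*The market.* Let $\omega_i:=(1+8/s)^{i-N}$, so that $\sum_{l<i}\omega_l\le s\omega_i/8$. Put
$$z:=\sum_{i=1}^N\omega_iz_i,\qquad a_0:=\gamma_0y_0+tz,\qquad a_i:=a_0-z_i\quad(1\le i\le N).$$
These atoms lie in the dual unit ball for small $t$, since $\|\gamma_0y_0-z_i\|_*\le s+(\gamma_0+s)/\gamma_1<1$.

Give each of $a_1,\dots,a_N$ probability $(\ln T)/(8T)$, and give $a_0$ the rest. The expected number of unobserved rare atoms is at least $T^{1/4}$, and their total probability tends to zero. So, with probability tending to one as $T\to\infty$, some rare atom is unobserved and $a_0$ occurs more than $T/2$ times. Assume this event.

*Every optimizer loses.* Let $i\ge1$ be the largest index such that $a_i$ occurs at most $k$ times (VaR), or does not occur (CVaR). By (7),
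$$\psi(w_i)\ge\gamma_0+t\,z^\top w_i-O(t^2)>\gamma.\tag{8}$$
Let $w$ be any optimal solution, scaled to norm one. Then $\psi(w)\ge\psi(w_i)$. Since $a_0$ occurs more than $\nu T$ times,
$$\psi(w)\le a_0^\top w\le\gamma_0+t\,z^\top w.\tag{9}$$
For $l>i$ we also have
$$\psi(w)\le a_0^\top w-\max\{z_l^\top w,0\}/T.\tag{10}$$
For VaR, this holds because $a_l$ occurs more than $k$ times. For CVaR, put weight $1/T$ on one occurrence of $a_l$ and spread the rest evenly over the occurrences of $a_0$.

From (8)–(10) we obtain
$$z^\top(w-w_i)\ge-O(t),\qquad z_l^\top w\le O(t)\quad(l>i).$$
Expand $z^\top(w-w_i)=\sum_l\omega_lz_l^\top(w-w_i)$. The terms with $l>i$ contribute at most $O(t)$, by (7). Those with $l<i$ contribute at most $4\sum_{l<i}\omega_l\le s\omega_i/2$. Hence
$$z_i^\top w\ge z_i^\top w_i-s/2-O(t)\ge\gamma_0+s/2-O(t).$$
Thus $a_i^\top w\le-s/2+O(t)<0$ for small $t$, and $L\ge(\ln T)/(8T)$. Combining this with case 1 proves case 2.

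**Case 3.** Fix $\gamma_0\in(\gamma,1)$ and put $N:=8T$. For small $t$, take $(1-t^2)$-independent vectors $y_0,\dots,y_N$. Give each of $y_1,\dots,y_N$ probability $1/(4N)$, and give probability $3/4$ to
$$a_0:=\gamma_0y_0-\frac tN\sum_{i=1}^Ny_i.$$
For each $S\subset\{1,\dots,N\}$, use (3) to choose $w_S$ in the unit ball with $y_i^\top w_S=1-t^2$ for $i\in S\cup\{0\}$, and $y_i^\top w_S=-(1-t^2)$ otherwise.

With probability at least $1/2$, $a_0$ occurs more than $T/2$ times. After negating all vectors if necessary, with probability at least $1/4$ this happens and the observed index set $S$ has $\mathbf 1^\top w_S\ge0$. Perturb all such $w_S$ as in case 2, and let $\Pi$ contain their normalizations.

On this event, $|S|\le N/8$ gives $\psi(w_S)\ge\gamma_0+3t/4-O(t^2)$. An optimizer $w$ of norm one satisfies $\psi(w_S)\le\psi(w)\le a_0^\top w$. Therefore
$$\frac1N\sum_{i=1}^Ny_i^\top w\le-\frac34+O(t)\le-\frac12.$$
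At least half of these scores are negative, so $L\ge1/8$. $\square$

### A.4 Proof of Proposition 1

In a star, $\|w_j-w_i\|\ge y_i^\top(w_j-w_i)\ge\gamma$ for $i\ne j$. Hence $\gamma^*\le\varepsilon^*$.

For the converse we use a Ramsey argument in the manner of Brunel and Sucheston (1974). Fix $0<\varepsilon<\varepsilon^*$, an integer $N\ge2$ and a small $\eta$. Take a very long $\varepsilon$-separated sequence in an $\eta$-slice defined by $y_0$.

Each increasing $N$-tuple defines the function $\xi\mapsto\|\sum_a\xi_aw_{i_a}\|$ on $\{\|\xi\|_1\le2\}$. These functions are uniformly bounded and 1-Lipschitz for the 1-norm. They can thus be divided into classes of uniform diameter at most $\eta$, whose number depends only on $N$ and $\eta$. Ramsey's theorem gives points $w_1,\dots,w_{2N}$ all of whose increasing $N$-tuples lie in one class.

Let $v$ be a convex combination of $\{w_{2b}:b\ne a\}$. The distances $\|w_{2a}-v\|$ and $\|w_{2a-1}-v\|$ differ by at most $\eta$, and their sum is at least $\varepsilon$. So $\|w_{2a}-v\|\ge(\varepsilon-\eta)/2$. By separation, some $g_a$ in the dual unit ball satisfies
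$$g_a^\top(w_{2b}-w_{2a})\ge(\varepsilon-\eta)/2\qquad(b\ne a).$$
Put
$$c_a:=\frac{g_a^\top w_{2a}}{y_0^\top w_{2a}},\qquad y_a:=\frac{g_a-c_ay_0}{1+|c_a|}.$$
Then $|c_a|\le1/(1-\eta)$, $\|y_a\|_*\le1$ and $y_a^\top w_{2a}=0$. For $b\ne a$, we get $y_a^\top w_{2b}\ge\varepsilon/4-O(\eta)$. Since $N$ and $\eta$ were arbitrary, $\gamma^*\ge\varepsilon/4$. $\square$

### A.5 Proof of Proposition 2

In a $(\gamma,\eta)$-star, $\|w_j\|_2\le1$ and $\|y_i\|_2\le\lambda$. Let $u$ be the average of the $w_j$, and put $c:=\|u\|_2^2$. Since $y_0^\top u\ge1-\eta$, we have $c\ge(1-\eta)^2/\lambda^2$. For every $i\ge1$,
$$\gamma-2/N\le y_i^\top(u-cw_i)\le\lambda\|u-cw_i\|_2.$$
The average of $\|u-cw_i\|_2^2$ is at most $c-2c^2+c^2=c(1-c)$. Thus $\gamma-2/N\le\lambda\sqrt{c(1-c)}$. Let $N\to\infty$ and $\eta\to0$. As $\lambda^{-2}\ge1/2$ and $c(1-c)$ decreases on $[1/2,1]$, we obtain $\gamma^*\le\zeta:=\sqrt{1-\lambda^{-2}}$.

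For equality, put $w_j:=e_1/\lambda+\zeta e_{j+1}$ for $j<n$. Let the unit ball be the convex hull of the points $\pm w_j$ and the Euclidean ball of radius $1/\lambda$. This norm lies between $\|\cdot\|_2$ and $\lambda\|\cdot\|_2$, and
$$\|y\|_*=\max\Big\{\|y\|_2/\lambda,\ \max_j|y^\top w_j|\Big\}.$$
The vectors $y_0:=\lambda e_1$ and $y_j:=\lambda\zeta e_1-e_{j+1}$ have dual norm one. They complete a $(\zeta,0)$-star of size $n-1$. $\square$

### A.6 Proof of Theorem 3

Write $|\cdot|$ for the $q$-norm of a vector. Put $r:=\max\{2,q\}$ and $\sigma:=1-\lambda^{-r}$, so that $\sigma\asymp\lambda-1$.

**Upper bound.** There is $\kappa=\kappa(q)>0$ such that $|u+v|^r\ge|u|^r+\nabla(|u|^r)^\top v+\kappa|v|^r$ for all $u,v$ (Xu, 1991). Hence every finitely supported random vector $Z$ satisfies
$$\mathbb E|Z|^r\ge|\mathbb EZ|^r+\kappa\,\mathbb E|Z-\mathbb EZ|^r.\tag{11}$$

Use the notation of A.1, with $h:=\lceil\Gamma+\ln(1/\delta)\rceil$. We may assume $h\le T$. Here $V_J=J$. For $J$ uniform on a family $\mathcal F\subset\mathcal J$, define
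$$v(\mathcal F):=\mathbb E|u_J|^r-|\bar u|^r\in[0,D].$$
We follow the entropy induction of Hanneke and Kontorovich (2026), with (11) in place of their variance identity. The induction stops when $v$ reaches the scale at which the unit sphere may be flat.

*Families with $v\le2\sigma D$.* By (11) and Markov's inequality, at least half of the members satisfy $|u_J-\bar u|^r\le4\sigma D/\kappa$. Let $d$ be the VC dimension of this subfamily.

On a shattered set of $d$ indices, choose one member for each of the $2^d$ patterns. Draw one of these uniformly and reveal its pattern one index at a time. At each step, the two possible conditional means of $u_J-\bar u$ differ by at least one in the revealed score. So they are at least $1/\lambda\ge1/2$ apart in $q$-norm, and the martingale increment has $q$-norm at least $1/4$.

Applying (11) at each step gives $d\kappa4^{-r}\le4\sigma D/\kappa$. Sauer's lemma and $\sigma\ln(1/\sigma)\le1$ then yield
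$$\ln|\mathcal F|\le A:=C\{D+\sigma D\ln(e+T/D)\}.$$

*Families with $v>2\sigma D$.* Choose $J\in\mathcal F$ with the largest norm $\rho:=\|u_J\|$, and put $g:=1-\psi_J(\bar u)$. By (4), $\rho\ge\|\bar u\|\ge(1-g)\rho$. Hence $g\ge0$ and
$$|\bar u|^r\ge\lambda^{-r}\|\bar u\|^r\ge(1-\sigma-rg)\rho^r.$$
It follows that $v\le(\sigma+rg)D$, and so $g\ge y:=v/(2rD)>0$.

Choose $i\notin J$ with $x_i^\top\bar u=1-g$. Split $\mathcal F$ into the members $\mathcal F_1$ containing $i$ and the others $\mathcal F_0$. Both parts are nonempty. Let $a:=|\mathcal F_1|/|\mathcal F|$, and let $\bar u_1,\bar u_0$ and $v_1,v_0$ be the corresponding means and values of $v$.

We have $x_i^\top\bar u_0\ge1$, $x_i^\top\bar u_1<0$ and $\bar u_0-\bar u=a(\bar u_0-\bar u_1)$. Therefore $x_i^\top(\bar u_0-\bar u_1)\ge\max\{1,g/a\}$. By (11),
$$\Delta:=v-av_1-(1-a)v_0\ge\kappa\,a\,|\bar u_1-\bar u|^r\ge0.$$
If $a\le1/2$, this gives $\Delta\ge\kappa4^{-r}\max\{a,y\}$. The binary entropy $H(a)$ then satisfies
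$$H(a)\le a\ln(e/a)\le\max\{a,y\}\ln(e/y)\le C\Delta\ln(eD/v).$$
If $a>1/2$, then $H(a)\le2a$.

The function $\Phi(v):=v\ln(e^2D/v)$ is concave on $[0,D]$, with derivative $\ln(eD/v)$. So in either case
$$H(a)\le C\{\Phi(v)-a\Phi(v_1)-(1-a)\Phi(v_0)\}+2a.\tag{12}$$

*Conclusion.* Let $b(\mathcal F)$ be the number of indices common to all members. Then $b(\mathcal F_1)\ge b(\mathcal F)+1$ and $b(\mathcal F_0)\ge b(\mathcal F)$. Moreover,
$$\ln|\mathcal F|=H(a)+a\ln|\mathcal F_1|+(1-a)\ln|\mathcal F_0|.$$
Induction on $|\mathcal F|$, using (12), proves
$$\ln|\mathcal F|\le A+C\Phi(v(\mathcal F))+2(h-b(\mathcal F)).$$
Since $\Phi\le2D$, we get $\ln|\mathcal J|\le Ch$. Lemma 1 with $m=h$ proves part 1.

**Lower bound.** Now $r=q$. We give one market for each term of $\Gamma$, and choose the one with the larger bound. Coordinates are numbered from zero, and optimizers are scaled so that $\psi(w)=1$. Note that $\|x\|_*\le\|x\|_1$.

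*The term $D$.* Put $d:=\lfloor D/(2\cdot3^q)\rfloor$. Give each atom $(e_i-e_0)/2$, $1\le i\le d$, probability $1/(2T)$, and give $e_0$ the rest. For large $D$, with probability at least $1/2$, the atom $e_0$ is observed and between $d/4$ and $3d/4$ rare atoms are unobserved.

The condition $\psi(w)=1$ then forces $w_0\ge1$, and $w_i\ge3$ for observed $i$. The unique vector of least $q$-norm with these properties is
$$w^\circ:=e_0+3\sum_{i\text{ observed}}e_i.$$
It has $\psi(w^\circ)=1$. When $d/4\ge2^q$, it also has $\|w^\circ\|=|w^\circ|\le1/\gamma$. So it is the unique optimizer. It loses on every unobserved atom, which gives $L\ge d/(8T)$.

*The logarithmic term.* Suppose $\sigma D$ is large, and put
$$d:=\lfloor\sigma D/(8\cdot6^q)\rfloor,\qquad M:=\lfloor\sqrt{Td}\rfloor,\qquad\rho:=1/(\lambda\gamma)\ge7.$$
Define $p$ by $(1-p)^T=d/M$. Since $T/d\ge288$, we have
$$p\ge\frac{\ln(M/d)}{2T}\ge\frac{c\ln(e+T/D)}T,\qquad Mp\le\frac{M\ln(M/d)}T\le\frac1e.$$
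For small $t>0$, let $a_0:=e_0/\rho+t\sum_{i=1}^Me_i$. Give each $a_i:=a_0-e_i/2$ probability $p$, and give $a_0$ the rest. The set $I$ of unobserved rare atoms has expected size $d$. With probability at least $1/2$, the atom $a_0$ is observed and $d/2\le|I|\le2d$.

On this event, consider
$$w^\circ:=\rho(1-6t|I|)e_0+6\sum_{i\in I}e_i.$$
It has $\psi(w^\circ)=1$. Since $6^q|I|\le\sigma D/4$ and $(\lambda^q-1)\rho^q=\sigma D$, for small $t$ it also has $\|w^\circ\|=\lambda w_0^\circ\le1/\gamma$.

Every optimizer $w$ therefore satisfies $\|w\|_\infty\le w_0^\circ$. Consequently,
$$0\le a_0^\top w-1\le t\Big(\sum_{i=1}^Mw_i-6|I|\Big)=O(t).$$
Each observed rare atom gives $w_i\le2(a_0^\top w-1)=O(t)$. Also $w_0\ge\rho-O(t)$. So, for small $t$,
$$\sum_{i\in I}w_i\ge5|I|,\qquad\sum_{i=1}^M|w_i|^q\le\lambda^q\rho^q-w_0^q\le2\sigma D.$$

Let $G:=\{i\in I:w_i\ge3\}$. By Hölder's inequality,
$$d\le2|I|\le\sum_{i\in G}w_i\le|G|^{1-1/q}(2\sigma D)^{1/q}.$$
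Hence $|G|\ge c\sigma D$. For $i\in G$ we have $a_i^\top w\le-1/2+O(t)<0$. Thus $L\ge|G|p\ge c\sigma D\ln(e+T/D)/T$. $\square$
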